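\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
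\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title[The resolution limit of learning with quantized payoffs]{The Resolution Limit of Learning in Games\\ with Quantized Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a strict Nash equilibrium of a finite game can be learned from payoffs that are perturbed by zero-mean noise of variance at most $\sigma^2$ and then rounded to a grid of step $\ell$. Lotidis, Mertikopoulos and Bambos proved local convergence of regularized learning when $\ell$ is less than a third of the smallest loss from a unilateral deviation. We replace this condition with an exact one: every deviation, lowering a payoff from $u$ to $w$, must satisfy $u-w>\ell$ or $(u-t)(t-w)>\sigma^2$ for some breakpoint $t$ of the quantizer. When this holds, (i) the equilibrium is stable and attracting under every admissible noise; and (ii) the worst-case constant in the rate of convergence has a closed form. When it fails, no learning rule, even a centralized one, can reliably tell the game from the one in which $u$ and $w$ are exchanged. We also find the corresponding limit for every interval quantizer with finitely many levels, and we give an uncoupled regularized method that attains it.
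\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Agents in a networked system often measure their rewards with only a few bits of precision. Unlike zero-mean noise, the resulting error does not average out over time. It also interacts with the noise: a perturbation that precedes the rounding step can reveal a payoff difference that the quantizer would hide, or hide one that it would reveal.

We study this interaction in the model of Lotidis, Mertikopoulos and Bambos \cite{LMB}. A finite game is played repeatedly, each player sees a noisy and rounded value of their own realized payoff, and strategies are updated by ``follow the regularized leader'' (FTRL) \cite{SSS}. The resulting method is called ``follow the quantized leader'' (FTQL). We ask two questions:
\begin{enumerate}
\item For exactly which quantization steps and noise levels does a given strict equilibrium attract FTQL, and at what rate?
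\item Could another learning rule succeed where FTQL fails?
\end{enumerate}

\para{Related work}
Without quantization, Giannou, Vlatakis-Gkaragkounis and Mertikopoulos showed that strict equilibria are the stable and attracting states of FTRL in generic games \cite{GVM1}, and they obtained rates of convergence \cite{GVM2}. This theory has been extended to a general stochastic approximation template \cite{MHC}, to sets closed under better replies \cite{BM}, to accelerated methods \cite{LGMB}, and to continuous games \cite{LMBB}. These works concern feedback whose bias is zero or vanishes over time.

The closest result to ours, and the strongest we know of for FTRL with quantized payoffs, is \cite[Theorem~1]{LMB}. Let $d^*$ be the smallest loss from a unilateral deviation at a strict equilibrium. That theorem proves stochastic asymptotic stability when the quantization step satisfies $\ell<d^*/3$, with a rate governed by a constant $c\in(0,d^*-3\ell)$. Failure at coarse steps is illustrated there by examples, but no converse is proved.

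In signal processing and statistics, it is classical that suitably designed noise removes the bias of a quantizer \cite{Sch,GS}, and that this bias is small when the input has a regular density \cite{Chen}. Means can also be estimated from coarse data if the learner designs the quantizer \cite{LS} or the data are Gaussian \cite{KMZZZ}. In our setting the quantizer is fixed, and nothing is known about the noise beyond its mean and a bound on its variance.

\para{Our contributions}
Call a strict equilibrium \emph{resolvable} if each unilateral deviation, lowering the deviator's payoff from $u$ to $w$, satisfies
\[
u-w>\ell\qquad\text{or}\qquad (u-t)(t-w)>\sigma^2\ \text{ for some breakpoint $t$ of the quantizer.}
\]
First, we show that resolvable equilibria are stable and attracting under FTQL, and we compute the exact worst-case rate constant, which is at least $d^*-\ell$ (Theorem~\ref{thm:main}). If the equilibrium is not resolvable, some admissible noise makes convergence to it a null event from every initialization. On the boundary of the criterion, this last statement is proved for steep regularizers and the step-sizes of \cite{LMB}. It follows that the best noise-independent threshold is $d^*$ in every game. Below a certain noise level, however, the set of good quantization steps need not be an interval.

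Second, the same criterion limits every learning rule (Theorem~\ref{thm:rules}). If it fails, the game cannot be told apart from one in which the profile is not an equilibrium. Thus FTQL, which does not use $\sigma$ or $\ell$, tolerates as much quantization as any method can, game by game.

Third, we treat quantizers with finitely many levels, which may be non-uniform and saturating and are not covered by \cite{LMB}. We characterize the equilibria that can be learned, and we show that FTRL learns all of them once its feedback is passed through a suitable nonlinear decoder (Theorem~\ref{thm:finite}).

Several of our tools are borrowed. The stability argument through score differences follows \cite{GVM1,GVM2,LMB}; improving $d^*/3$ to $d^*$ in that argument only requires counting the rounding bias once. We allow more step-sizes than \cite[Theorem~1]{LMB}, but such schedules are familiar without quantization \cite{GVM2,BM}. Our moment bounds use the Chebyshev--Markov method of quadratic majorants \cite{KS}, and products such as $(u-t)(t-w)$ appear in the classical two-sided Chebyshev inequalities; see \cite{Pin}. The impossibility proof is a two-point argument in the style of Le~Cam \cite{LC}, and the decoder is an endpoint of an identified interval in the sense of \cite{MT}.

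\section{Background and motivation}\label{sec:background}

\subsection{Games in normal form}
A finite game $\Gamma$ has players $i=1,\dots,N$, finite action sets $\cA_i$ with $|\cA_i|\ge2$, and payoff functions $u_i\colon\cA\to\R$, where $\cA=\prod_i\cA_i$. We write $\cX_i$ for the simplex of mixed strategies of player $i$, and $\cX=\prod_i\cX_i$.

Throughout, $\alpha^*\in\cA$ is a fixed profile and $x^*\in\cX$ is the corresponding vertex. A \emph{deviation} is a pair $(i,\beta)$ with $\beta\in\cA_i\setminus\{\alpha_i^*\}$. We put
\[
u_i^*=u_i(\alpha^*),\qquad u_{i\beta}=u_i(\beta;\alpha^*_{-i}),\qquad d^*=\min_{(i,\beta)}\,(u_i^*-u_{i\beta}).
\]
The profile $x^*$ is a \emph{strict Nash equilibrium} if $d^*>0$.

\subsection{Quantization: definitions and interaction with noise}

\subsubsection{Basics of quantization}
As in \cite{LMB}, a quantizer of step $\ell>0$ is a map $\rd\colon\R\to\ell\Z$ with $|\rd(z)-z|\le\ell/2$ for all $z$. Its \emph{breakpoints} form the set $\cT=\ell(\Z+\frac12)$. It is constant on each \emph{open cell} $(t,t+\ell)$, $t\in\cT$, and at a breakpoint it may take either adjacent value. In particular, for $u>w$ and $s\in\R$,
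\begin{equation}\label{eq:mono}
\rd(u+s)-\rd(w+s)\ \ge\ \ell\,\one\{(w+s,u+s)\cap\cT\ne\emptyset\}.
\end{equation}

Fix $\sigma>0$ and let $\cM$ be the convex set of probability laws on $\R$ with mean zero and variance at most $\sigma^2$. It contains the point mass $\delta_0$. We write $\xi\sim\cM$ if the law of $\xi$ belongs to $\cM$.

\begin{definition}\label{def:res}
A pair of payoffs $u>w$ is \emph{resolvable} if $u-w>\ell$ or $(u-t)(t-w)>\sigma^2$ for some $t\in\cT$. A strict equilibrium $x^*$ is \emph{resolvable} if $(u_i^*,u_{i\beta})$ is resolvable for every deviation $(i,\beta)$.
\end{definition}

To quantify this property, define
\begin{gather*}
a(u)=u-\max\{t\in\cT:t\le u\},\qquad b(w)=\min\{t\in\cT:t\ge w\}-w,\\
\omega(z)=\max\Big\{\frac{\ell z^2}{\sigma^2+z^2}-z,\ 0\Big\}\qquad\text{for }z\in[0,\ell).
\end{gather*}
The \emph{margin} of the pair $u>w$ is
\begin{equation}\label{eq:kappa}
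\kappa(u,w)=u-w-\ell+\omega(a(u))+\omega(b(w)).
\end{equation}
We shall see that it is the worst-case difference between the expected observations at $u$ and at $w$.

\subsubsection{The impact on learning}
Two examples show that neither $\ell$ nor $d^*/\ell$ decides by itself whether learning is possible.

\begin{example}[The role of the noise level]
Let $\ell=1$, $u=0.8$ and $w=0.2$. Without noise, the two payoffs are reported as $1$ and $0$. If $\xi=\pm0.31$ with equal probabilities, then $\rd(u+\xi)=\rd(w+\xi)$ surely, so no amount of data separates them. The pair is resolvable exactly when $\sigma<0.3$.
\end{example}

\begin{example}[A coarser quantizer can be better]
The experiment in \cite[Figure~1]{LMB} uses a coordination game with $u=5.1$ and $w=2.4$, and noise of variance $\sigma^2=1/300$. It shows convergence at $\ell=1.5$ and failure at $\ell=4$, while the condition $\ell<d^*/3$ reads $\ell<0.9$. Here the pair is resolvable if and only if $\ell<2.7$ or some breakpoint is at distance less than $(1.35^2-\sigma^2)^{1/2}$ from $3.75$. This gives
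\[
\ell\in(0,\ 3.399\ldots)\ \cup\ (4.802\ldots,\ 10.197\ldots).
\]
The criterion agrees with both observations, and it shows that convergence returns at $\ell=10$.
\end{example}

\section{The learning model}\label{sec:model}

The method of \cite{LMB} starts from deterministic scores $Y_{i,1}\in\R^{\cA_i}$ and iterates
\begin{equation}\label{eq:FTQL}\tag{FTQL}
X_{i,n}=Q_i(Y_{i,n}),\qquad Y_{i,n+1}=Y_{i,n}+\gamma_nV_{i,n},
\end{equation}
with step-sizes $\gamma_n>0$, payoff estimates $V_{i,n}$, and choice maps $Q_i$.

\subsection{The feedback process}
Let $\cF_n$ be the history before the actions of stage $n$ are drawn. Given $\cF_n$, the players independently draw actions $\hat\alpha_{i,n}$ with probabilities $\hat X_{i\alpha_i,n}=(1-\eps_n)X_{i\alpha_i,n}+\eps_n/|\cA_i|$, where $\eps_n\in(0,1]$. Player $i$ observes $\hat u_{i,n}$ and forms an importance-weighted estimate:
\begin{equation}\label{eq:feedback}
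\hat u_{i,n}=\rd\big(u_i(\hat\alpha_n)+\xi_{i,n}\big),\qquad
V_{i\alpha_i,n}=\frac{\one\{\hat\alpha_{i,n}=\alpha_i\}}{\hat X_{i\alpha_i,n}}\,\hat u_{i,n}.
\end{equation}
The noise is \emph{admissible} if, for all $i$ and $n$,
\begin{equation}\label{eq:noise}
\E[\xi_{i,n}\mid\cF_n,\hat\alpha_n]=0,\qquad \E[\xi_{i,n}^2\mid\cF_n,\hat\alpha_n]\le\sigma^2.
\end{equation}
This is the martingale difference assumption of \cite{LMB}, with the current actions counted in the history of play. We call the noise \emph{oblivious} if, in addition, $\xi_n$ is independent of $(\cF_n,\hat\alpha_n)$ for each $n$. Our positive results allow all admissible noises, and we point out when the negative ones need only oblivious noise.

The sequences $\gamma_n$ and $\eps_n$ are deterministic. With $\tau_n=\sum_{k\le n}\gamma_k$, we assume that
\begin{equation}\label{eq:S}
\tau_n\to\infty,\qquad \sum_{k\le n}\gamma_k\eps_k=o(\tau_n),\qquad \sum_n\frac{\gamma_n^2}{\eps_n\tau_n^2}<\infty.
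\end{equation}
The last condition gives $\gamma_n/\tau_n\to0$, so $\tau_{n-1}\sim\tau_n$. Note that \eqref{eq:S} follows from the assumption of \cite{LMB}, which is
\begin{equation}\label{eq:S0}
\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n\eps_n<\infty,\qquad\sum_n\frac{\gamma_n^2}{\eps_n^2}<\infty.
\end{equation}

\subsection{The players' choice maps}
We take
\[
Q_i(y)=\argmax_{x\in\cX_i}\Big\{\langle y,x\rangle-\sum_{\alpha\in\cA_i}\theta_i(x_\alpha)\Big\},
\]
where the kernel $\theta_i$ is continuous on $[0,1]$ and twice differentiable on $(0,1]$, with $\inf\theta_i''>0$. We write $\theta_i'(0)$ for $\theta_i'(0^+)$ and call the kernel \emph{steep} if $\theta_i'(0)=-\infty$. The \emph{rate function} $\phi_i\colon\R\to[0,1]$ is the inverse of $\theta_i'$, extended by $0$ below $\theta_i'(0)$ and by $1$ above $\theta_i'(1)$. It is continuous and nondecreasing, tends to $0$ at $-\infty$, and is everywhere positive if the kernel is steep. The entropic kernel $z\log z$ has $\phi_i(y)=e^{y-1}$ for $y\le1$. The Euclidean kernel $z^2/2$ has $\phi_i(y)=0$ for $y\le0$.

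\section{Analysis and results}\label{sec:results}

As in \cite{GVM1,LMB}, we work with the score differences $Z_{i\beta,n}=Y_{i\alpha_i^*,n}-Y_{i\beta,n}$ and the score-dominant sets
\[
\cW(M)=\{y: y_{i\alpha_i^*}-y_{i\beta}\ge M\text{ for every deviation }(i,\beta)\}.
\]

\begin{definition}\label{def:stable}
The profile $x^*$ is \emph{stochastically asymptotically stable} if, for every $\delta>0$ and every neighborhood $\cU$ of $x^*$, there is an $M$ such that
\[
\Prob(X_n\in\cU\text{ for all }n,\text{ and }X_n\to x^*)\ge1-\delta\qquad\text{whenever }Y_1\in\cW(M).
\]
It is \emph{robustly stable} if this holds for every admissible noise, with $M$ independent of the noise.
\end{definition}

For steep kernels, Lemma~\ref{lem:choice} below shows that taking $Y_1\in\cW(M)$ with $M$ large is the same as taking $X_1$ close to $x^*$. For other kernels, $X_1$ does not determine the score differences, and $Y_1\in\cW(M)$ is the initialization used in the proof of \cite[Theorem~1]{LMB}.

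Our plan is to find the smallest drift that admissible noise can give to $Z_{i\beta,n}$ near $x^*$, and to show that it is positive exactly when the two payoffs cannot produce nearly identical observations. The extremal noises put mass on breakpoints, so we begin with a lemma that makes tie-breaking irrelevant.

\begin{lemma}\label{lem:move}
Let $\sum_{j=1}^Jp_j\delta_{s_j}\in\cM$, and let $O_j\subseteq\R$ be a set whose closure contains $s_j$. For every $\eta\in(0,1)$ there are $s_j'\in O_j$ and $s_0\in[-1,1]$ such that $(1-\eta)\sum_jp_j\delta_{s_j'}+\eta\delta_{s_0}\in\cM$.
\end{lemma}

\begin{proof}
The choice $s_0=-(1-\eta)\eta^{-1}\sum_jp_js_j'$ makes the mean zero. As $s_j'\to s_j$ for all $j$, we have $s_0\to0$, and the second moment tends to $(1-\eta)\sum_jp_js_j^2<\sigma^2$.
\end{proof}

The next lemma gives the exact range of the quantizer's bias.

\begin{lemma}\label{lem:bias}
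For all $u,w\in\R$,
\[
\sup_{\xi\sim\cM}\E\,\rd(w+\xi)=w+\frac\ell2-\omega(b(w)),\qquad
\inf_{\xi\sim\cM}\E\,\rd(u+\xi)=u-\frac\ell2+\omega(a(u)).
\]
Hence $\kappa(u,w)=\inf_{\xi,\xi'\sim\cM}\{\E\,\rd(u+\xi)-\E\,\rd(w+\xi')\}$ for $u>w$.
\end{lemma}

\begin{proof}
The second formula is the first one applied to the quantizer $z\mapsto-\rd(-z)$. For the first, put $b=b(w)$ and $t=w+b\in\cT$. Note that $\omega(b)>0$ if and only if $\sigma^2<b(\ell-b)$.

Suppose that $\sigma^2\ge b(\ell-b)$. The upper bound $w+\ell/2$ is clear. The law with mass $b/\ell$ at $b-\ell$ and mass $1-b/\ell$ at $b$ has mean zero and variance $b(\ell-b)$. For each of its atoms $s$, the point $w+s$ is a breakpoint, and $\rd=w+s+\ell/2$ on the open cell to its right. Move the atoms into these cells by Lemma~\ref{lem:move}. As $\eta\to0$, the expected output tends to $w+\ell/2$.

Suppose now that $\sigma^2<b(\ell-b)$. Put $z_0=w-\sigma^2/b$ and $h=t-z_0=(b^2+\sigma^2)/b$, so that $0<h<\ell$. We claim that
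\begin{equation}\label{eq:majorant}
\rd(z)\le t-\frac\ell2+\ell\,\frac{(z-z_0)^2}{h^2}\qquad\text{for all }z\in\R.
\end{equation}
For $z<t$, we have $\rd(z)\le t-\ell/2$. For $z\in[t+k\ell,t+(k+1)\ell)$ with $k\ge0$, we have $\rd(z)\le t-\ell/2+(k+1)\ell$ and $(z-z_0)/h\ge1+k\ell/h\ge k+1$. This proves \eqref{eq:majorant}. Since $\E(w+\xi-z_0)^2\le\sigma^2+\sigma^4/b^2$, we obtain
\[
\E\,\rd(w+\xi)\le t-\frac\ell2+\frac{\ell\sigma^2}{\sigma^2+b^2}=w+\frac\ell2-\omega(b).
\]
The zero-mean law on $\{-\sigma^2/b,\,b\}$ has variance $\sigma^2$ and gives mass $\sigma^2/(\sigma^2+b^2)$ to $b$. By Lemma~\ref{lem:move}, we may perturb it so that its two atoms send $w$ into $(t-\ell,t)$ and $(t,t+\ell)$ respectively. As $\eta\to0$, the expected output tends to the bound.
\end{proof}

Lemma~\ref{lem:bias} concerns only the means of the observations. To compare their laws, let $\TV$ denote the total variation distance between the laws of two random variables, and put
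\begin{equation}\label{eq:D}
D(u,w)=\inf_{\xi,\xi'\sim\cM}\TV\big(\rd(u+\xi),\rd(w+\xi')\big).
\end{equation}
The following lemma is the key step. If noise can close the gap between the means, it can also close the gap between the laws.

\begin{lemma}\label{lem:equiv}
For $u>w$, the following are equivalent:
\[
\textup{(a)}\ (u,w)\text{ is resolvable};\qquad\textup{(b)}\ \kappa(u,w)>0;\qquad\textup{(c)}\ D(u,w)>0.
\]
If they fail and $u-w<\ell$, then the infimum in \eqref{eq:D} is zero even when $\xi$ and $\xi'$ must have the same law. If $u-w<\ell$ and $(u-t)(t-w)<\sigma^2$ for all $t\in\cT$, then $\kappa(u,w)<0$.
\end{lemma}

\begin{proof}
Put $d=u-w$, $a=a(u)$ and $b=b(w)$.

\emph{(a) implies (b).} If $d>\ell$, this follows from $\omega\ge0$. Otherwise there is a breakpoint $t\in(w,u)$ with $a=u-t$, $b=t-w$ and $ab>\sigma^2$. Since $a+b=d$,
\[
\kappa(u,w)\ge\ell\Big(\frac{a^2}{\sigma^2+a^2}+\frac{b^2}{\sigma^2+b^2}-1\Big)=\frac{\ell\,(a^2b^2-\sigma^4)}{(\sigma^2+a^2)(\sigma^2+b^2)}>0.
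\]

\emph{(b) implies (c).} Let $W=\rd(u+\xi)$ and $W'=\rd(w+\xi')$ with $\xi,\xi'\sim\cM$. Both $W-u$ and $W'-w$ have $L^2$ norm at most $\sigma+\ell/2$. Couple $W$ and $W'$ so that they differ with probability $\TV(W,W')$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|\E W-\E W'|\le(d+\ell+2\sigma)\sqrt{\TV(W,W')}.
\end{equation}
By Lemma~\ref{lem:bias}, the left-hand side is at least $\kappa(u,w)$.

\emph{(c) implies (a).} Suppose that (a) fails, so $d\le\ell$. If $(w,u)$ contains no breakpoint, let $\nu=\delta_0$. Otherwise it contains exactly one, say $t$, and we let $\nu$ be the zero-mean law on $\{t-u,\,t-w\}$. Its variance is $(u-t)(t-w)\le\sigma^2$, and its atoms translate the interval $(w,u)$ to $(t-d,t)$ and $(t,t+d)$. In both cases, $\nu=\sum_jp_j\delta_{s_j}$ lies in $\cM$ and each interval $(w+s_j,u+s_j)$ is contained in an open cell $B_j$.

Apply Lemma~\ref{lem:move} with $O_j=B_j-u$ to obtain the law of $\xi$, and with $O_j=B_j-w$ to obtain that of $\xi'$. The laws of $\rd(u+\xi)$ and $\rd(w+\xi')$ both dominate $(1-\eta)\sum_jp_j\delta_{\rd(B_j)}$, so their distance is at most $\eta$. Hence $D(u,w)=0$. If $d<\ell$, then $(B_j-u)\cap(B_j-w)$ is a nonempty open interval whose closure contains $s_j$. Taking it as $O_j$ gives a single law that serves for both payoffs.

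\emph{The last assertion.} If $[w,u]$ contains no breakpoint, then $a+b=\ell+d$. The inequality $\omega(z)<\ell-z$ on $[0,\ell)$ then gives $\kappa(u,w)<0$. If $[w,u]$ contains a breakpoint, then $a+b=d<\ell$ and $ab<\sigma^2$. When $a>0$, we have $\ell a^2/(\sigma^2+a^2)<\ell a/d$, so $\omega(a)<a(\ell/d-1)$. The same holds for $b$, and $\omega(0)=0$. Since $a$ and $b$ are not both zero, $\omega(a)+\omega(b)<\ell-d$, as required.
\end{proof}

Finally, we record some standard facts on choice maps; compare \cite{MS,GVM2}.

\begin{lemma}\label{lem:choice}
Let $x=Q_i(y)$, let $\alpha\ne\beta$ be actions of player $i$, and put $Z=y_\alpha-y_\beta$. Then $x_\beta\le\phi_i(\theta_i'(1)-Z)$. If $x_\alpha>0$, then $x_\beta=\phi_i(\theta_i'(x_\alpha)-Z)$. Moreover, $\int_{-\infty}^0\phi_i<\infty$.
\end{lemma}

\begin{proof}
If $x_\beta>0$, moving mass from $\beta$ to $\alpha$ cannot increase the objective, so $\theta_i'(x_\beta)\le\theta_i'(x_\alpha)-Z$. If $x_\alpha>0$, the opposite move gives $\theta_i'(x_\beta)\ge\theta_i'(x_\alpha)-Z$. The first two assertions follow by applying $\phi_i$. By Fubini's theorem,
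\[
\int_{-\infty}^{\theta_i'(1)}\phi_i(y)\,dy=\int_0^1\big(\theta_i'(1)-\theta_i'(z)\big)\,dz=\theta_i'(1)-\theta_i(1)+\theta_i(0)<\infty.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $x^*$ be a strict Nash equilibrium, and let \eqref{eq:FTQL} be run with parameters satisfying \eqref{eq:S}. Put $\kappa_{i\beta}=\kappa(u_i^*,u_{i\beta})$ and $\kappa^*=\min_{(i,\beta)}\kappa_{i\beta}$, so that $x^*$ is resolvable if and only if $\kappa^*>0$.
\begin{enumerate}[\upshape(a)]
\item If $\kappa^*>0$, then $x^*$ is robustly stable. Under every admissible noise, almost surely on $\{X_n\to x^*\}$,
\begin{equation}\label{eq:rate}
\|X_{i,n}-x_i^*\|_1\le2\sum_{\beta\ne\alpha_i^*}\phi_i\big(-\kappa_{i\beta}\tau_n+o(\tau_n)\big).
\end{equation}
These constants are exact: under some admissible noise, almost surely on $\{X_n\to x^*\}$, every deviation satisfies $Z_{i\beta,n}/\tau_n\to\kappa_{i\beta}$ and $X_{i\beta,n}=\phi_i(-\kappa_{i\beta}\tau_n+o(\tau_n))$.
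\item If $\kappa^*<0$, there is an admissible noise under which $\Prob(X_n\to x^*)=0$ for every $Y_1$.
\item If $\kappa^*\le0$, the kernels are steep and \eqref{eq:S0} holds, then the conclusion of \textup{(b)} holds. The noise can be taken oblivious if some unresolvable deviation has $u_i^*-u_{i\beta}\ne\ell$.
\end{enumerate}
In particular, for steep kernels and parameters satisfying \eqref{eq:S0}, $x^*$ is stochastically asymptotically stable under every admissible noise if and only if it is resolvable.
\end{theorem}

By Lemma~\ref{lem:equiv}, the case $\kappa^*=0$ arises only if some deviation satisfies $u_i^*-u_{i\beta}=\ell$ or $\max_{t\in\cT}(u_i^*-t)(t-u_{i\beta})=\sigma^2$. Outside this boundary, parts (a) and (b) settle the question for all kernels and all parameters satisfying \eqref{eq:S}.

\begin{proof}
For $\alpha\in\cA$, let $\nu_{i,n}^\alpha$ be the conditional law of $\xi_{i,n}$ given $\cF_n$ and $\hat\alpha_n=\alpha$. Every profile has positive conditional probability, so \eqref{eq:noise} gives $\nu_{i,n}^\alpha\in\cM$ almost surely. Put $\zeta_{i,n}=\sum_{j\ne i}(1-X_{j\alpha_j^*,n})$. We use two claims, which are proved at the end of this section. The first is stated for a general function of the observation so that it can be reused.

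\begin{claim}\label{cl:drift}
Suppose that $\E f(\rd(u_i(\alpha)+\xi))^2\le G^2$ for all $\alpha\in\cA$ and $\xi\sim\cM$. Let $g_{i,n}(\alpha)=\int f(\rd(u_i(\alpha)+s))\,\nu_{i,n}^\alpha(ds)$. Then, for every $\alpha_i\in\cA_i$,
\[
\frac{\one\{\hat\alpha_{i,n}=\alpha_i\}}{\hat X_{i\alpha_i,n}}\,f(\hat u_{i,n})=g_{i,n}(\alpha_i;\alpha_{-i}^*)+r_n+U_n,
\]
where $|r_n|\le2G(N\eps_n+\zeta_{i,n})$, $\E[U_n\mid\cF_n]=0$ and $\E[U_n^2\mid\cF_n]\le|\cA_i|G^2/\eps_n$.
\end{claim}

\begin{claim}\label{cl:mart}
Assume \eqref{eq:S}. Let $U_n$ be $\cF_{n+1}$-measurable with $\E[U_n\mid\cF_n]=0$ and $\E U_n^2\le C/\eps_n$, and put $S_n=\sum_{k\le n}\gamma_kU_k$. For all $\eta,\delta>0$ and all $n_0$ that are large enough in terms of $C,\eta,\delta$ and the parameter sequences only,
\[
\Prob\big(|S_n|\le\eta\,\tau_{\max\{n,n_0\}}\text{ for all }n\big)\ge1-\delta.
\]
In particular, $S_n/\tau_n\to0$ almost surely.
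\end{claim}

Apply Claim~\ref{cl:drift} with $f(z)=z$ and $G=\max_{i,\alpha}|u_i(\alpha)|+\ell/2+\sigma$. For every deviation, we get
\begin{equation}\label{eq:Z}
Z_{i\beta,n+1}=Z_{i\beta,1}+\sum_{k\le n}\gamma_k\mu_{i\beta,k}+\sum_{k\le n}\gamma_kr_{i\beta,k}+S_{i\beta,n}.
\end{equation}
Here $S_{i\beta,n}$ is a martingale as in Claim~\ref{cl:mart} with $C=4|\cA_i|G^2$, and
\[
\mu_{i\beta,k}=g_{i,k}(\alpha^*)-g_{i,k}(\beta;\alpha^*_{-i}),\qquad|r_{i\beta,k}|\le4G(N\eps_k+\zeta_{i,k}).
\]
By Lemma~\ref{lem:bias}, $\mu_{i\beta,k}\ge\kappa_{i\beta}$ almost surely.

\para{Stochastic asymptotic stability}
Suppose that $\mu_{i\beta,k}\ge c>0$ for all deviations and all $k$. In case (a), this holds with $c=\kappa^*$. Fix $\cU$ and $\delta$. By Lemma~\ref{lem:choice}, there is an $M_0$ such that $Y_k\in\cW(M_0)$ implies $X_k\in\cU$ and $4G\zeta_{i,k}\le c/4$ for all $i$. By \eqref{eq:S}, there is a $B\ge0$ such that $4GN\sum_{k\le n}\gamma_k\eps_k\le B+c\tau_n/4$ for all $n$. By Claim~\ref{cl:mart} and a union bound, there is an $n_0$ for which the event
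\[
E=\big\{|S_{i\beta,n}|\le c(\tau_n+\tau_{n_0})/4\text{ for all $n$ and all deviations}\big\}
\]
has probability at least $1-\delta$.

Let $M=M_0+B+c\tau_{n_0}/4$ and $Y_1\in\cW(M)$. On $E$, if $Y_1,\dots,Y_n\in\cW(M_0)$, then \eqref{eq:Z} gives
\[
Z_{i\beta,n+1}\ge M+c\tau_n-\frac{c\tau_n}4-\Big(B+\frac{c\tau_n}4\Big)-\frac{c(\tau_n+\tau_{n_0})}4=M_0+\frac{c\tau_n}4.
\]
By induction, this holds on $E$ for all $n$. Thus $X_n$ stays in $\cU$, and $X_n\to x^*$ by Lemma~\ref{lem:choice}. The constant $M$ depends on the noise only through $c$, so $x^*$ is robustly stable in case (a).

\para{Rates of convergence}
On $\{X_n\to x^*\}$, we have $\zeta_{i,n}\to0$. Hence \eqref{eq:S}, \eqref{eq:Z} and Claim~\ref{cl:mart} give
\begin{equation}\label{eq:LLN}
Z_{i\beta,n+1}=\sum_{k\le n}\gamma_k\mu_{i\beta,k}+o(\tau_n)\qquad\text{almost surely on }\{X_n\to x^*\}.
\end{equation}
This step does not use that $x^*$ is an equilibrium. On the same event, Lemma~\ref{lem:choice} gives
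\begin{equation}\label{eq:XZ}
X_{i\beta,n}=\phi_i\big(\theta_i'(1)+o(1)-Z_{i\beta,n}\big).
\end{equation}
Since $\mu_{i\beta,k}\ge\kappa_{i\beta}$, $\tau_{n-1}\sim\tau_n$ and $\|X_{i,n}-x_i^*\|_1=2\sum_{\beta\ne\alpha_i^*}X_{i\beta,n}$, we obtain \eqref{eq:rate}.

For exactness, choose deterministic laws $\nu_{i,n}^\alpha\in\cM$ as follows. At $\alpha^*$, let the expected observation of player $i$ be within $1/n$ of its infimum. At each profile $(\beta;\alpha_{-i}^*)$ with $\beta\ne\alpha_i^*$, let it be within $1/n$ of its supremum. At the remaining profiles, use $\delta_0$. By Lemma~\ref{lem:bias}, $\mu_{i\beta,n}\to\kappa_{i\beta}$ for every deviation. Now \eqref{eq:LLN} and \eqref{eq:XZ} complete the proof of (a).

\para{Failure of convergence}
For (b), use the noise just constructed and a deviation with $\kappa_{i\beta}<0$. By \eqref{eq:LLN}, $Z_{i\beta,n}\to-\infty$ almost surely on $\{X_n\to x^*\}$. Then \eqref{eq:XZ} gives $X_{i\beta,n}\to1$, which contradicts $X_n\to x^*$. So this event is null.

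For (c), fix an unresolvable deviation $(i,\beta)$. By Lemma~\ref{lem:equiv}, there are laws $\nu_n,\nu_n'\in\cM$ under which the observations at $u_i^*$ and at $u_{i\beta}$, respectively, are within $4^{-n}$ in total variation. At stage $n$, give player $i$ the noise law $\nu_n$ at $\alpha^*$ and $\nu_n'$ at all other profiles. Give every other player independent $N(0,\sigma^2)$ noise. If $u_i^*-u_{i\beta}<\ell$, we may take $\nu_n=\nu_n'$, and the noise is then oblivious.

For a deviation $(j,\beta')$ with $j\ne i$, the drift $\mu_{j\beta',n}$ is a constant, and it is positive by \eqref{eq:mono}. By \eqref{eq:LLN} and \eqref{eq:XZ}, there is therefore a $c>0$ such that, almost surely on $\{X_n\to x^*\}$, we have $X_{j\beta',n}\le\phi_j(-c\tau_n)$ for all such deviations and all large $n$. By monotonicity and Lemma~\ref{lem:choice},
\[
\sum_n\gamma_n\phi_j(-c\tau_n)\le\int_0^\infty\phi_j(-cs)\,ds<\infty.
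\]
Thus $\sum_n\gamma_n\zeta_{i,n}<\infty$ almost surely on $\{X_n\to x^*\}$.

Now consider \eqref{eq:Z} for $(i,\beta)$ on this event. The first sum converges, because $|\mu_{i\beta,n}|=O(2^{-n})$ by \eqref{eq:CS} and $\gamma_n$ is bounded under \eqref{eq:S0}. The second converges because $\sum_n\gamma_n(\eps_n+\zeta_{i,n})<\infty$. The martingale is bounded in $L^2$ by \eqref{eq:S0}, so it converges almost surely. Hence $Z_{i\beta,n}$ has a finite limit $Z_\infty$. By \eqref{eq:XZ} and steepness, $X_{i\beta,n}\to\phi_i(\theta_i'(1)-Z_\infty)>0$. This again contradicts $X_n\to x^*$, so the event is null.
\end{proof}

We give three consequences. The first identifies the best threshold that does not depend on the noise level.

\begin{corollary}\label{cor:threshold}
Let $x^*$ be a strict equilibrium and assume \eqref{eq:S}. If $\ell<d^*$, then $x^*$ is robustly stable for every $\sigma$, and $\kappa^*\ge d^*-\ell$. If $\sigma\ge d^*/2$, then $x^*$ is resolvable if and only if $\ell<d^*$. If $\sigma>d^*/2$ and $\ell>d^*$, then $\kappa^*<0$.
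\end{corollary}

\begin{proof}
Use $\omega\ge0$ in \eqref{eq:kappa}, the inequality $(u-t)(t-w)\le(u-w)^2/4$, Lemma~\ref{lem:equiv} and Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:rates}
Let $x^*$ be resolvable, $\gamma_n\propto n^{-p}$ with $p\in[0,1]$, and $\eps_n\propto n^{-q}$ with $q\in(0,1)$. Then $x^*$ is robustly stable. Almost surely on $\{X_n\to x^*\}$, entropic kernels give
\[
\|X_n-x^*\|_1\le\exp\big(-\kappa^*\tau_n+o(\tau_n)\big),
\]
with equality under some admissible noise, while Euclidean kernels give $X_n=x^*$ for all large $n$.
\end{corollary}

\begin{proof}
We have $\tau_n\to\infty$, $\eps_n\to0$ and $\gamma_n/\tau_n\le1/n$, so \eqref{eq:S} holds. Substitute the two rate functions in Theorem~\ref{thm:main}(a).
\end{proof}

The negative results above are worst-case statements. A particular noise law may instead act as a dither, in the spirit of \cite{Sch,GS}.

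\begin{corollary}\label{cor:dither}
Let $x^*$ be a strict equilibrium and assume \eqref{eq:S}. Suppose that the noise is oblivious and that each $\xi_{i,n}$ has the same law $\nu\in\cM$. If every open interval of length $d^*$ meets $\operatorname{supp}\nu+\ell\Z$, then $x^*$ is stochastically asymptotically stable. For nondegenerate Gaussian noise, this holds for every $\ell$.
\end{corollary}

\begin{proof}
The set $\bigcup_{t\in\cT}(t-u_i^*,\,t-u_{i\beta})$ is open and $\ell$-periodic, and it contains an open interval of length $d^*$. It therefore has positive $\nu$-measure. By \eqref{eq:mono}, $\mu_{i\beta,n}$ is a positive constant for each deviation, so the stability argument of Theorem~\ref{thm:main} applies.
\end{proof}

\para{Arbitrary learning rules}
A \emph{learning rule} is any randomized procedure that, at each stage, announces a point $X_n\in\cX$ and plays a profile $\hat\alpha_n$. It may use all past actions and observations of all players, and it may be designed with knowledge of $\Gamma$, $x^*$, $\rd$ and $\sigma$. Such a rule could converge to $x^*$ by ignoring its observations, so we require some sensitivity to incentives.

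Let $\Gamma^{i\beta}$ be the game obtained by exchanging the payoffs of player $i$ at $\alpha^*$ and at $(\beta;\alpha_{-i}^*)$. If $x^*$ is a strict equilibrium of $\Gamma$, it is not an equilibrium of $\Gamma^{i\beta}$. We say that a rule \emph{discerns} $x^*$ if, for every deviation,
\begin{equation}\label{eq:discern}
\inf\Prob_\Gamma(X_n\to x^*)>\sup\Prob_{\Gamma^{i\beta}}(X_n\to x^*),
\end{equation}
where the infimum and the supremum range over admissible noises.

\begin{theorem}\label{thm:rules}
Some learning rule discerns a strict equilibrium $x^*$ if and only if $x^*$ is resolvable. In that case, for every $\delta>0$, \eqref{eq:FTQL} with parameters satisfying \eqref{eq:S} and $Y_1\in\cW(M)$, $M$ large, makes the left-hand side of \eqref{eq:discern} at least $1-\delta$ and the right-hand side zero.
\end{theorem}

\begin{proof}
Let $x^*$ be resolvable. The bound on the left-hand side is Theorem~\ref{thm:main}(a). In $\Gamma^{i\beta}$, Lemma~\ref{lem:bias} gives $\mu_{i\beta,n}\le-\kappa_{i\beta}<0$ under every admissible noise. By \eqref{eq:LLN} and \eqref{eq:XZ}, convergence to $x^*$ is then a null event.

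Otherwise, Lemma~\ref{lem:equiv} gives a deviation with $D(u_i^*,u_{i\beta})=0$. Fix $\eta>0$, and choose $\nu_n,\nu_n'\in\cM$ under which the observations at $u_i^*$ and at $u_{i\beta}$ are within $\eta2^{-n}$ in total variation. In $\Gamma$, give player $i$ the noise law $\nu_n$ at $\alpha^*$ and $\nu_n'$ at $(\beta;\alpha^*_{-i})$. In $\Gamma^{i\beta}$, exchange these two laws. Let all other noise be zero.

Run any rule in both games with the same internal randomness. As long as the two histories agree, it plays the same profile in both, and the observations of stage $n$ can be coupled to differ with conditional probability at most $\eta2^{-n}$. The two infinite histories thus agree with probability at least $1-\eta$, so
\[
\Prob_\Gamma(X_n\to x^*)\le\Prob_{\Gamma^{i\beta}}(X_n\to x^*)+\eta.
\]
Since $\eta$ is arbitrary, \eqref{eq:discern} fails.
\end{proof}

\begin{remark*}
If $u_i^*-u_{i\beta}<\ell$ in this proof, we may take $\nu_n=\nu_n'$ and use this law for player $i$ at every profile. The impossibility then holds already for oblivious noise.
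\end{remark*}

\para{Quantizers with finitely many levels}
We now change the quantizer. Let $K\ge2$ and $t_1<\dots<t_{K-1}$, and consider the closed cells
\[
C_1=(-\infty,t_1],\quad C_2=[t_1,t_2],\quad\dots,\quad C_K=[t_{K-1},\infty).
\]
Let $\rd\colon\R\to\{1,\dots,K\}$ be any map with $z\in C_{\rd(z)}$ for all $z$. The sampling scheme, the observations $\hat u_{i,n}$, the noise class, and the definitions \eqref{eq:D} and \eqref{eq:discern} are unchanged.

Averaging numerical labels attached to the cells can now be misleading. For instance, take $\sigma=1/2$, breakpoints $0$ and $2$, and labels $0,1,80$. By Cantelli's inequality, the payoff $1$ falls in the first cell with probability at most $1/5$, and the payoff $-1$ with probability at least $4/5$. So the two are easy to distinguish. Yet the zero-mean noise on $\{-3.1/39,\,3.1\}$ lies in $\cM$ and gives the payoff $-1$ an expected label of $2$, which exceeds the noiseless label of the payoff $1$. We therefore use the whole histogram of the observations.

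Let $\Sigma$ be the simplex of laws on $\{1,\dots,K\}$, with vertices $\mathbf e_1,\dots,\mathbf e_K$. For $P\in\Sigma$ and $z\in\mathcal C=\prod_jC_j$, put $\Var_P(z)=\sum_jP_j(z_j-\langle P,z\rangle)^2$. The function
\[
v(P)=\min_{z\in\mathcal C}\Var_P(z)=\min_{s\in[t_1,t_{K-1}]}\sum_jP_j\dist(s,C_j)^2
\]
is continuous. Call $z\in\mathcal C$ \emph{feasible for $P$} if $\Var_P(z)\le\max\{\sigma^2,v(P)\}$, and define
\begin{gather*}
I(P)=\{\langle P,z\rangle: z\text{ is feasible for }P\},\qquad F(P)=\arctan(\inf I(P)),\\
\cP(u)=\{P\in\Sigma: v(P)\le\sigma^2\text{ and }u\in I(P)\},
\end{gather*}
with $\arctan(-\infty)=-\pi/2$. The feasible set is nonempty and convex, so $I(P)$ is a nonempty interval, and its infimum is the value of a convex program. The decoder $F$ depends on the breakpoints and on $\sigma$, but not on the game.

\begin{lemma}\label{lem:decoder}
The function $F$ is continuous on $\Sigma$. Each $\cP(u)$ is compact and contains the law of $\rd(u+\xi)$ for every $\xi\sim\cM$. For $u>w$, if $\cP(u)$ and $\cP(w)$ intersect, then $D(u,w)=0$. If they are disjoint, then
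\[
\lambda(u,w):=\min_{\cP(u)}F-\max_{\cP(w)}F>0.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: limits of feasible points.} Let $P^m\to P$, let $z^m$ be feasible for $P^m$, and put $u_m=\langle P^m,z^m\rangle$. Then
\begin{equation}\label{eq:feas}
\sum_jP_j^m(z_j^m-u_m)=0,\qquad\sum_jP_j^m(z_j^m-u_m)^2\le\max\{\sigma^2,v(P^m)\}=O(1).
\end{equation}
Suppose that $u_m\to u\in\R$. If $P_j>0$, then $z_j^m$ is bounded, and along a subsequence it tends to some $z_j\in C_j$. If $P_j=0$, then $P_j^m|z_j^m-u_m|=O((P_j^m)^{1/2})\to0$, and we choose any $z_j\in C_j$. Passing to the limit in \eqref{eq:feas} shows that $z$ is feasible for $P$ and has mean $u$. Thus $I$ has a closed graph. If instead $u_m\to-\infty$, then \eqref{eq:feas} and $z_j^m\ge t_1$ for $j\ge2$ force $P=\mathbf e_1$, in which case $\inf I(P)=-\infty$. Likewise, $u_m\to+\infty$ forces $P=\mathbf e_K$. It follows that $F$ is lower semicontinuous, that each $I(P)$ is closed, and that each $\cP(u)$ is compact.

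\emph{Step 2: upper semicontinuity.} Let $P^m\to P$. Suppose first that $v(P)<\sigma^2$. Let $z$ be feasible for $P$ and let $z^0$ minimize $\Var_P$ on $\mathcal C$. For $s\in(0,1]$, the point $(1-s)z+sz^0$ has $P$-variance below $\sigma^2$, so it is feasible for $P^m$ when $m$ is large. Hence
\[
\limsup_m\,\inf I(P^m)\le\langle P,(1-s)z+sz^0\rangle.
\]
Letting $s\to0$ and taking the infimum over $z$ proves upper semicontinuity at $P$.

Suppose next that $v(P)\ge\sigma^2$. Then $P$ is not a vertex, and the feasible points are the minimizers of $\Var_P$. For two minimizers $z$ and $z'$,
\[
\Var_P\Big(\frac{z+z'}2\Big)=v(P)-\frac14\Var_P(z-z'),
\]
so $z-z'$ is constant on the support of $P$. If this constant were nonzero, every coordinate of the midpoint in the support of $P$ would be interior to its cell. Contracting these coordinates slightly towards their mean would reduce the variance below $v(P)>0$, which is impossible. So $I(P)$ is a single point. By Step~1, every sequence $u_m\in I(P^m)$ is bounded and converges to that point. This proves upper semicontinuity in the remaining case.

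\emph{Step 3: separation.} Let $P$ be the law of $\rd(u+\xi)$ with $\xi\sim\cM$. For $P_j>0$, take $z_j=\E[u+\xi\mid\rd(u+\xi)=j]\in C_j$, and choose the other coordinates arbitrarily. Then $\langle P,z\rangle=u$ and $\Var_P(z)\le\sigma^2$, so $P\in\cP(u)$.

If $P\in\cP(u)\cap\cP(w)$, there are $z,z'\in\mathcal C$ such that $\sum_jP_j\delta_{z_j-u}$ and $\sum_jP_j\delta_{z_j'-w}$ lie in $\cM$. Apply Lemma~\ref{lem:move} to these laws with $O_j=\operatorname{int}C_j-u$ and $O_j=\operatorname{int}C_j-w$, respectively. Both resulting output laws dominate $(1-\eta)P$, so $D(u,w)=0$.

If the two sets are disjoint, take $P\in\cP(u)$ and $P'\in\cP(w)$. The closed interval $I(P)$ contains $u$ but not $w$. Hence $\inf I(P)>w\ge\inf I(P')$, and so $F(P)>F(P')$. Continuity and compactness give $\lambda(u,w)>0$.
\end{proof}

Each player now keeps an importance-weighted histogram for each of their actions, and feeds its decoded value to FTRL:
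\begin{equation}\label{eq:decoded}
\begin{gathered}
H_{i\alpha_i,n}=\sum_{k\le n}\gamma_k\frac{\one\{\hat\alpha_{i,k}=\alpha_i\}}{\hat X_{i\alpha_i,k}}\,\mathbf e_{\hat u_{i,k}},\qquad
\hat P_{i\alpha_i,n}=\frac{H_{i\alpha_i,n}}{\|H_{i\alpha_i,n}\|_1},\\
Y_{i\alpha_i,n+1}=Y_{i\alpha_i,n}+\gamma_nF(\hat P_{i\alpha_i,n}),\qquad X_{i,n}=Q_i(Y_{i,n}).
\end{gathered}
\end{equation}
When $H_{i\alpha_i,n}=0$, we let $\hat P_{i\alpha_i,n}$ be uniform. Players use only their own actions and observations.

\begin{theorem}\label{thm:finite}
Let $\rd$ have finitely many levels as above, and let $x^*$ be a strict equilibrium. Some learning rule discerns $x^*$ if and only if
\begin{equation}\label{eq:disjoint}
\cP(u_i^*)\cap\cP(u_{i\beta})=\emptyset\qquad\text{for every deviation }(i,\beta).
\end{equation}
If \eqref{eq:disjoint} and \eqref{eq:S} hold, then $x^*$ is robustly stable under \eqref{eq:decoded}, and this method discerns $x^*$ when $Y_1\in\cW(M)$ with $M$ large. Moreover, \eqref{eq:rate} holds almost surely on $\{X_n\to x^*\}$, with $\kappa_{i\beta}$ replaced by $\lambda_{i\beta}=\lambda(u_i^*,u_{i\beta})>0$.
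\end{theorem}

\begin{proof}
If \eqref{eq:disjoint} fails, then $D(u_i^*,u_{i\beta})=0$ for some deviation by Lemma~\ref{lem:decoder}. The coupling in the proof of Theorem~\ref{thm:rules} uses nothing else about $\rd$, so no rule discerns $x^*$.

Assume \eqref{eq:disjoint} and \eqref{eq:S}. For $\alpha=(\alpha_i;\alpha_{-i}^*)$, let $\bar P_{i\alpha_i,n}$ be the law of $\rd(u_i(\alpha)+\xi)$ when $\xi$ has the law $\tau_n^{-1}\sum_{k\le n}\gamma_k\nu_{i,k}^\alpha$. Since $\cM$ is convex, $\bar P_{i\alpha_i,n}\in\cP(u_i(\alpha))$. Normalizing at most doubles the distance to a probability vector, so
\[
\|\hat P_{i\alpha_i,n}-\bar P_{i\alpha_i,n}\|_1\le2\,\|H_{i\alpha_i,n}/\tau_n-\bar P_{i\alpha_i,n}\|_1.
\]
This also holds when $H_{i\alpha_i,n}=0$. Apply Claim~\ref{cl:drift} to the indicator of each level, with $G=1$. We obtain
\begin{equation}\label{eq:hist}
\|\hat P_{i\alpha_i,n}-\bar P_{i\alpha_i,n}\|_1\le\frac{4K}{\tau_n}\sum_{k\le n}\gamma_k\zeta_{i,k}+\frac{4KN}{\tau_n}\sum_{k\le n}\gamma_k\eps_k+\frac2{\tau_n}\sum_{j=1}^K|S^j_{i\alpha_i,n}|,
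\end{equation}
where each $S^j_{i\alpha_i,n}$ is a martingale as in Claim~\ref{cl:mart} with $C=|\cA_i|$.

Let $\lambda^*=\min_{(i,\beta)}\lambda_{i\beta}$. By uniform continuity, there is an $\eta>0$ such that $\|P-P'\|_1\le\eta$ implies $|F(P)-F(P')|\le\lambda^*/4$. Given $\cU$ and $\delta$, choose $M_0$ such that $Y_k\in\cW(M_0)$ implies $X_k\in\cU$ and $4K\zeta_{i,k}\le\eta/2$ for all $i$. By \eqref{eq:S} and Claim~\ref{cl:mart}, there are an $n_0$ and an event $E$ of probability at least $1-\delta$ on which the last two terms of \eqref{eq:hist} sum to at most $\eta/2$ for all $n\ge n_0$, $i$ and $\alpha_i$. Neither $M_0$ nor $n_0$ depends on the noise or on $Y_1$.

Let $Y_1\in\cW(M_0+\pi\tau_{n_0})$. A score difference changes by at most $\pi\gamma_n$ at stage $n$, so $Y_1,\dots,Y_{n_0+1}\in\cW(M_0)$. On $E$, if $n>n_0$ and $Y_1,\dots,Y_n\in\cW(M_0)$, then the right-hand side of \eqref{eq:hist} is at most $\eta$. Therefore
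\[
Z_{i\beta,n+1}-Z_{i\beta,n}\ge\gamma_n\big(F(\bar P_{i\alpha_i^*,n})-F(\bar P_{i\beta,n})-\lambda^*/2\big)\ge\gamma_n\lambda^*/2.
\]
By induction, on $E$ the scores stay in $\cW(M_0)$ and all score differences tend to infinity. This proves robust stability.

Finally, in any game, the right-hand side of \eqref{eq:hist} tends to zero almost surely on $\{X_n\to x^*\}$. In $\Gamma$, this gives $\liminf_nZ_{i\beta,n}/\tau_n\ge\lambda_{i\beta}$ on that event, and the rate follows from Lemma~\ref{lem:choice}. In $\Gamma^{i\beta}$, it gives $\limsup_nZ_{i\beta,n}/\tau_n\le-\lambda_{i\beta}$, which is incompatible with $X_n\to x^*$ by the same lemma. So the right-hand side of \eqref{eq:discern} is zero, and the method discerns $x^*$.
\end{proof}

\begin{remark*}
Consider a one-bit quantizer with breakpoint $t$. For $w<t<u$, the set $\cP(w)$ is given by $P_2\le\sigma^2/(\sigma^2+(t-w)^2)$, and $\cP(u)$ by $P_1\le\sigma^2/(\sigma^2+(u-t)^2)$. Two payoffs in a common closed cell share a vertex of $\Sigma$. Hence \eqref{eq:disjoint} reads $(u_i^*-t)(t-u_{i\beta})>\sigma^2$, which is the second alternative in Definition~\ref{def:res}.
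\end{remark*}

It remains to prove the two claims.

\begin{proof}[Proof of Claim~\ref{cl:drift}]
Call the left-hand side $A_n$, and put $U_n=A_n-\E[A_n\mid\cF_n]$. The players' draws are conditionally independent, so
\[
\E[A_n\mid\cF_n]=\sum_{\alpha_{-i}}\Prob(\hat\alpha_{-i,n}=\alpha_{-i}\mid\cF_n)\,g_{i,n}(\alpha_i;\alpha_{-i}).
\]
We have $|g_{i,n}|\le G$ and
\[
\Prob(\hat\alpha_{-i,n}\ne\alpha_{-i}^*\mid\cF_n)\le\sum_{j\ne i}(1-\hat X_{j\alpha_j^*,n})\le N\eps_n+\zeta_{i,n},
\]
which gives the bound on $r_n$. Finally, $\E[U_n^2\mid\cF_n]\le\E[A_n^2\mid\cF_n]\le G^2/\hat X_{i\alpha_i,n}\le|\cA_i|G^2/\eps_n$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:mart}]
This is the classical H\'ajek--R\'enyi argument. Put $\rho_k=\tau_{\max\{k,n_0\}}$ and $L_n=\sum_{k\le n}\gamma_kU_k/\rho_k$. Summation by parts gives $S_n=\rho_nL_n-\sum_{k<n}(\rho_{k+1}-\rho_k)L_k$, so $|S_n|\le2\rho_n\sup_k|L_k|$. By Doob's maximal inequality \cite{HH},
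\[
\Prob\Big(\sup_k|L_k|>\frac\eta2\Big)\le\frac4{\eta^2}\sup_n\E L_n^2\le\frac{4C}{\eta^2}\sum_k\frac{\gamma_k^2}{\eps_k\,\tau_{\max\{k,n_0\}}^2}.
\]
By \eqref{eq:S} and dominated convergence, the right-hand side tends to zero as $n_0\to\infty$. This proves the first assertion. It implies $\Prob(\limsup_n|S_n|/\tau_n>\eta)\le\delta$ for all $\eta,\delta>0$, which proves the second.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Whether a strict equilibrium survives quantization depends on the position of its payoffs relative to the breakpoints, measured against the noise level. For uniform quantizers, this dependence is explicit, and FTQL already reaches the limit that applies to all learning rules. For quantizers with finitely many levels, the limit is reached by decoding histograms. All our convergence guarantees are local, as in \cite{LMB}. We have not classified the behavior of FTQL on the boundary $\kappa^*=0$ for non-steep kernels or for parameters outside \eqref{eq:S0}, although Theorem~\ref{thm:rules} does apply there. It also remains open whether the limit in Theorem~\ref{thm:finite} can be reached without knowing $\sigma$.

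\begin{thebibliography}{99}

\bibitem{LMB} K.~Lotidis, P.~Mertikopoulos, and N.~Bambos, ``Learning in games with quantized payoff observations,'' arXiv:2209.04926, 2022.

\bibitem{SSS} S.~Shalev-Shwartz and Y.~Singer, ``Convex repeated games and Fenchel duality,'' in \emph{Advances in Neural Information Processing Systems}, 2006.

\bibitem{GVM1} A.~Giannou, E.~V. Vlatakis-Gkaragkounis, and P.~Mertikopoulos, ``Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information,'' in \emph{Conference on Learning Theory}, 2021.

\bibitem{GVM2} A.~Giannou, E.~V. Vlatakis-Gkaragkounis, and P.~Mertikopoulos, ``The convergence rate of regularized learning in games: From bandits and uncertainty to optimism and beyond,'' in \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem{MHC} P.~Mertikopoulos, Y.-P. Hsieh, and V.~Cevher, ``A unified stochastic approximation framework for learning in games,'' arXiv:2206.03922.

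\bibitem{BM} V.~Boone and P.~Mertikopoulos, ``The equivalence of dynamic and strategic stability under regularized learning in games,'' arXiv:2311.02407.

\bibitem{LGMB} K.~Lotidis, A.~Giannou, P.~Mertikopoulos, and N.~Bambos, ``Accelerated regularized learning in finite $N$-person games,'' arXiv:2412.20365.

\bibitem{LMBB} K.~Lotidis, P.~Mertikopoulos, N.~Bambos, and J.~Blanchet, ``Robust equilibria in continuous games: From strategic to dynamic robustness,'' arXiv:2512.08138.

\bibitem{Sch} L.~Schuchman, ``Dither signals and their effect on quantization noise,'' \emph{IEEE Transactions on Communication Technology}, vol.~12, 1964.

\bibitem{GS} R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Transactions on Information Theory}, vol.~39, 1993.

\bibitem{Chen} T.~Chen, ``Non-asymptotic moment bounds for random variables rounded to non-uniformly spaced sets,'' arXiv:2007.11041.

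\bibitem{LS} I.~Lau and J.~Scarlett, ``Non-adaptive 1-bit mean estimation: Minimax rates and the sample-interval tradeoff,'' arXiv:2609.08564.

\bibitem{KMZZZ} A.~Kalavasis, A.~Mehrotra, M.~Zampetakis, F.~Zhou, and Z.~Zhu, ``Mean estimation from coarse data: Characterizations and efficient algorithms,'' arXiv:2602.23341.

\bibitem{KS} S.~Karlin and W.~J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{Pin} I.~Pinelis, ``Between Chebyshev and Cantelli,'' arXiv:1011.6065.

\bibitem{LC} L.~Le~Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Annals of Statistics}, vol.~1, 1973.

\bibitem{MT} C.~F. Manski and E.~Tamer, ``Inference on regressions with interval data on a regressor or outcome,'' \emph{Econometrica}, vol.~70, 2002.

\bibitem{MS} P.~Mertikopoulos and W.~H. Sandholm, ``Learning in games via reinforcement and regularization,'' \emph{Mathematics of Operations Research}, vol.~41, 2016.

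\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\end{thebibliography}

\end{document}
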